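# Tight Bounds for the VPN Problem with Node Costs or Dynamic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothvoß and Sanità showed that the asymmetric Virtual Private Network (VPN) problem always has a tree solution within a factor 2 of the optimum. For linear costs they derived a $(2+\varepsilon\rho)$-approximation, where $\rho\ge1$ is the ratio of receivers to senders. We determine the exact reach of these bounds in two directions, for linear costs and unit thresholds.

Their argument remains valid if capacity is also charged at the nodes, and we prove that it is then optimal. With node costs and any fixed rational $\rho$, approximation within $2-\varepsilon$ is **NP**-hard, even in the balanced case $\rho=1$. For the symmetric problem with node costs, the approximation threshold is exactly $3/2$.

For edge costs, we prove that the worst-case ratio between fixed routing and dynamic routing is exactly $2+\rho$. In particular, it is exactly 3 for balanced instances.

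## 1 Introduction

In the asymmetric VPN problem, a set $S$ of senders has to be connected to a set $R$ of receivers in an undirected network. The traffic is unknown, except that each terminal takes part in at most one unit of it. One has to fix a path for every sender-receiver pair and buy enough capacity for all such traffic patterns, as cheaply as possible. The two sides are interchangeable, so we assume $\rho:=|R|/|S|\ge1$. The instance is *balanced* if $\rho=1$. In the *symmetric* problem, any two terminals may communicate. These models go back to [1,2].

Rothvoß and Sanità [3] proved that restricting the paths to a tree at most doubles the cost, for every concave cost function. They look at one edge at a time and use Kőnig's theorem to cover the pairs routed through it by few terminals. This proof never uses that the object being paid for is an edge. It does use that the routes are chosen before the traffic is known. We ask what the right factor is when nodes are paid for too, and what it becomes when the optimum may adapt its routes to the traffic.

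### 1.1 Related Work

For linear edge costs, [3] gives a $(2+\varepsilon\rho)$-approximation for every fixed $\varepsilon>0$; see also [4]. In the balanced case a cheapest tree can be computed efficiently [5], and it is a 2-approximation [6]. The balanced problem is **NP**-hard [3], but that reduction yields no constant gap, and its authors note that it leaves room for an approximation scheme. In the symmetric problem with edge costs some tree is optimal, for linear costs [7] and for concave costs [8]. The linear case is therefore solvable in polynomial time.

Router costs appear in empirical work on hub routing [9]. Node costs have also been studied for Steiner trees [10] and buy-at-bulk network design [11]. With a single sender, VPN with node costs is the node-weighted Steiner tree problem, which is as hard to approximate as set cover. That reduction needs unbounded $\rho$. We know of no earlier constant-factor hardness for balanced or symmetric instances with linear node costs.

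With *dynamic* routing, the flows may depend on the current traffic. For edge costs, this saves at most a factor 2 in the symmetric problem [2]. Goyal, Olver and Shepherd [12] showed that it can save a factor $\Omega(\log|V|)$ in the asymmetric problem. Their examples necessarily have unbounded $\rho$, so they do not determine the gap for balanced instances or for any fixed $\rho$.

### 1.2 Our Contribution

All results are stated for unit thresholds, and all lower bounds use linear costs.

We first show that the bounds of [3] are optimal in the generality in which their argument works. With node costs and any fixed rational $\rho\ge1$, the cheapest tree can cost almost twice the optimum. Unless **P** = **NP**, no efficient algorithm beats this factor by a constant, whatever the shape of its output. For balanced instances this holds with free edges and node costs in $\{0,1\}$, so a shortest path tree has the best possible guarantee. The same construction settles the symmetric problem with node costs. Trees are no longer optimal there, and both their worst-case ratio and the approximation threshold equal $3/2$ (Theorems 1 and 2).

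We then return to edge costs. We construct instances on which every fixed routing, even one that splits traffic over several paths, costs $2+\rho-o(1)$ times the dynamic optimum. A tree always achieves $2+\rho$, so this is exact (Theorem 3). Consequently, for $\varepsilon<1$ the guarantee $2+\varepsilon\rho$ cannot be proved from any lower bound that is also valid for dynamic routing. Examples of such bounds are the maximum total distance of a sender-receiver matching and the cut conditions.

The lower bounds are the main contribution. The upper bounds adapt arguments from [2,3,13]. The hardness proof combines the vertex covers of [3] with standard list decoding for Label Cover, as used for example in [17]. The dynamic example is a butterfly with random access edges. Its routing is in the spirit of Valiant's randomization [18] and of routing on few sampled paths [19].

## 2 Description of the Problem

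**VPN with node costs.** We are given a connected undirected graph $G=(V,E)$ and $N\ge2$ terminals, which are distinct nodes. Nodes and edges are both called *resources*, and resource $q$ has a cost $c_q\in\mathbb Q_+$. A path uses all its edges and nodes, including its ends. For a path or subgraph $H$, we write $c(H)$ for the total cost of its resources.

The *pairs* are the elements of $S\times R$ in the asymmetric problem, and all unordered pairs of terminals in the symmetric problem. A traffic matrix is *valid* if it is a fractional matching of the pairs. Its total traffic is then at most
$$M:=|S|\quad\text{(asymmetric)},\qquad M:=N/2\quad\text{(symmetric)}.$$

A solution consists of a simple path $P_{st}$ for each pair, and capacities $x_q$ that accommodate every valid matrix. Its cost is $\sum_q c_qf(x_q)$, where $f$ is concave and non-decreasing with $f(0)=0$. Costs are *linear* if $f(x)=x$. Let $OPT$ be the optimum, and let $OPT_{\rm tree}$ be the optimum over solutions whose paths form a tree. Setting all node costs to zero gives the usual problem.

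Let $G_q$ be the graph on the terminals formed by the pairs whose path uses $q$. The least feasible $x_q$ is the fractional matching number of $G_q$. By duality, there are numbers $y_t(q)\ge0$ with
$$\sum_t y_t(q)\le x_q,\qquad y_s(q)+y_t(q)\ge1\quad\text{whenever }q\in P_{st}.\tag{1}$$
They can be chosen in $\{0,\frac12,1\}$, and by Kőnig's theorem in $\{0,1\}$ for the asymmetric problem [20].

**Multipath and dynamic routing.** Here we consider the asymmetric problem with linear costs on the edges only. In *multipath* routing, each pair fixes a probability distribution on paths and always splits its traffic accordingly. In *dynamic* routing, the capacities only have to admit some fractional multicommodity flow for each valid matrix. The optima satisfy
$$OPT_{\rm dyn}\le OPT_{\rm mp}\le OPT\le OPT_{\rm tree}.$$

**Label Cover.** An instance consists of a simple bipartite graph, regular on each side, an alphabet $\Sigma$, and a non-empty relation $\pi_{sr}\subseteq\Sigma^2$ for each edge $sr$. The edges are called *constraints*. A labeling $\sigma$ satisfies $sr$ if $(\sigma(s),\sigma(r))\in\pi_{sr}$. The *value* is the largest fraction of constraints satisfied by one labeling.

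We use the following consequence of the PCP and parallel repetition theorems [14,15], in the regular form of [16]. *For every $\eta>0$ there is an alphabet for which it is **NP**-hard to distinguish value $1$ from value at most $\eta$.*

## 3 Approximation Results

This section proves the upper bounds for node costs. A *hub routing* consists of a node $h$ and a path $Q_t$ from each terminal $t$ to $h$. The *load* $k_q$ is the number of these paths that use $q$. The *price* of the routing is
$$\sum_q c_q\,f(\min\{k_q,M\}).$$

**Lemma 1.** *Every hub routing can be replaced by one of no larger price whose paths form a tree. This tree gives a VPN solution of cost at most that price. For linear costs, the replacement takes polynomial time.*

*Proof.* The function $g(k)=f(\min\{k,M\})$ is concave and non-decreasing. Delete all resources of load zero. Give each remaining resource the length $c_qa_q$, where $a_q\ge0$ is the slope of a supporting line of $g$ at $k_q$. Let $k'_q$ be the loads in a shortest path tree towards $h$. Then
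$$\sum_qc_qg(k'_q)\le\sum_qc_qg(k_q)+\sum_qc_qa_q(k'_q-k_q)\le\sum_qc_qg(k_q).$$
The tree path between two terminals lies in the union of their paths to $h$. Hence capacity $\min\{k'_q,M\}$ suffices on $q$. ∎

The asymmetric half of the next lemma is the argument of [3], applied to an arbitrary resource.

**Lemma 2.** *Some hub routing has price at most $\gamma\cdot OPT$, where $\gamma=2$ for the asymmetric problem and $\gamma=3/2$ for the symmetric problem.*

*Proof.* Fix an optimal solution. We construct a random hub routing with $E[\min\{k_q,M\}]\le\gamma x_q$ for every $q$. The lemma then follows from Jensen's inequality and $f(\gamma x)\le\gamma f(x)$.

*Asymmetric case.* Pick $s^*\in S$ and $r^*\in R$ uniformly, and take $s^*$ as the hub. A receiver $r$ uses $P_{s^*r}$. A sender $s$ uses a path inside $P_{sr^*}\cup P_{s^*r^*}$.

Let $C$ be a vertex cover of $G_q$ with $|C|\le x_q$. With probability at most $|C|/M$ it contains $s^*$ or $r^*$, and then we charge $M$. Otherwise $q\notin P_{s^*r^*}$, and every terminal that uses $q$ belongs to $C$. The expectation is thus at most $2|C|$.

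*Symmetric case.* Take a uniformly random terminal $h$ as the hub, and let $Q_t=P_{th}$ for $t\ne h$. Let $A$ and $B$ be the sets of terminals with $y_t(q)=1$ and $y_t(q)=\frac12$, respectively.

If $h\in A\cup B$, we charge $M=N/2$. Otherwise, every $t\ne h$ that uses $q$ lies in $A$. This gives $\min\{k_q,M\}\le|A|$. (If $q=h$, the reason is that $|A|=N-1\ge M$.) The expectation is therefore at most
$$\frac{|A|+|B|}{2}+|A|\le\frac32\Big(|A|+\frac{|B|}2\Big)\le\frac32x_q.\qquad∎$$

**Lemma 3.** *Let costs be linear. If $N=2M$, a hub routing of minimum price can be found in polynomial time. In general, for $0<\varepsilon\le1$, the minimum can be approximated within $1+\varepsilon$ in time $|V|^{O(N/(\varepsilon M))}$ times a polynomial.*

*Proof.* By Lemma 1, some optimal hub routing is a tree. Root it at its hub $h$.

Suppose first that $N=2M$. While a child of $h$ has more than $M$ terminals in its subtree, move the hub to that child. Only resources of load above $M$ change their load, so the price does not increase. No move is ever reversed. At the end, every resource except $h$ has load at most $M$, and the price equals
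$$Mc_h+\sum_t\big(c(Q_t)-c_h\big).$$
This expression is an upper bound on the price of any hub routing. We minimize it by computing a shortest path tree for each $h$.

For the general case we use core detouring [13]. The resources of load at least $M$ form a subtree $K$ that contains $h$ and has at most $N/M$ leaves other than $h$. The optimal price is
$$F=M\,c(K)+\sum_tc(Q_t\setminus K).$$

Mark $h$ and the leaves and branching nodes of $K$. The rest of $K$ falls into *segments*, each consisting of the edges and inner nodes of a path between two marked nodes. Walk along each segment and count the terminals that enter $K$ there. Whenever the count exceeds $\varepsilon M$, mark the current node and reset the count. We end with $O(N/(\varepsilon M))$ marked nodes, and at most $\varepsilon M$ terminals enter each of the resulting segments.

The algorithm guesses the marked nodes and which of them are joined by segments. It replaces each segment by a cheapest path, obtaining a connected subgraph $K'$ with $c(K')\le c(K)$. Each terminal takes a cheapest path to a marked node, not counting the cost of that node, and continues to $h$ inside $K'$.

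One option for a terminal is to follow its old path to $K$, and then its segment if it enters at an unmarked node. So the price is at most
$$M\,c(K')+\sum_tc(Q_t\setminus K)+\varepsilon M\,c(K)\le(1+\varepsilon)F.\qquad∎$$

Balanced and symmetric instances have $N=2M$, and asymmetric ones have $N/M=1+\rho$. The three lemmas give:

**Theorem 1.** *With unit thresholds and concave costs on nodes and edges, $OPT_{\rm tree}\le2\,OPT$ for the asymmetric problem and $OPT_{\rm tree}\le\frac32\,OPT$ for the symmetric problem. For linear costs, there are polynomial-time algorithms with ratio $2$ for balanced instances, $2+\varepsilon$ for any fixed $\rho$ and $\varepsilon>0$, and $3/2$ for symmetric instances.*

## 4 Hardness of VPN with Node Costs

We now show that none of these constants can be lowered. Fix a rational $\rho=u/v\ge1$, a rational $\beta\in(0,1]$, and a positive integer $\Delta$.

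Take a Label Cover instance with sides $S_0$ and $R_0$. Replace each node of $S_0$ by $\Delta v|R_0|$ copies and each node of $R_0$ by $\Delta u|S_0|$ copies. Impose each constraint between all copies of its two ends. This preserves the value: choosing one random copy of each node turns a labeling of the new instance into a labeling of the old one with the same expected value. The new instance is regular on each side, all its degrees are at least $\Delta$, and its sides satisfy $|S|=n$ and $|R|=\rho n$ for some $n$.

The asymmetric VPN instance has senders $S$ and receivers $R$. It is built as follows.

- For each terminal $t$ and label $i\in\Sigma$, there is a *router* $(t,i)$ adjacent to $t$.
- For $s\in S$ and $r\in R$, the routers $(s,i)$ and $(r,j)$ are adjacent, unless $sr$ is a constraint and $(i,j)\notin\pi_{sr}$.
- Routers of senders cost $1$ and routers of receivers cost $\beta$. Terminals and edges are free.

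For the symmetric instance we take $\rho=\beta=1$ and terminal set $S\cup R$. We also join any two routers that belong to different terminals on the same side.

A path of the form $s,(s,i),(r,j),r$ is called *direct*. Every pair has a direct path, so both graphs are connected. Set
$$\Lambda:=2+2\beta\quad\text{(asymmetric)},\qquad\Lambda:=3\quad\text{(symmetric)},\qquad L:=8/\beta.$$

**Lemma 4.** *If the Label Cover instance has value $1$, then $OPT\le(1+\rho\beta)n$. If it has value at most $\eta$, then*
$$OPT\ge\Big(1-L^2\eta-\frac{2L}{\Delta}\Big)\Lambda n.$$

*Proof.* Suppose that $\sigma$ satisfies all constraints. Route every pair directly, through the routers $(t,\sigma(t))$ of its two terminals. The router $(t,\sigma(t))$ carries only traffic of $t$, so one unit of capacity suffices. The total cost is $n+\beta\rho n$.

For the second statement, consider any solution, and let $y$ be as in (1). Define the *share* of terminal $t$ as $z_t:=\sum_qc_qy_t(q)$. Then the solution costs at least $\sum_tz_t$, and
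$$z_s+z_r\ge c(P_{sr})\qquad\text{for all }s\in S,\ r\in R.\tag{2}$$

**Claim 1.** *A simple path from $s\in S$ to $r\in R$ that is not direct costs at least $\Lambda$.*

*Proof.* The path leaves $s$ through a router $(s,i)$ and reaches $r$ through a router $(r,j)$. The only terminal adjacent to $(s,i)$ is $s$. Hence the successor of $(s,i)$ is a router, and it differs from $(r,j)$ because the path is not direct. This settles the symmetric case.

In the asymmetric case, that successor belongs to a receiver. Likewise, the predecessor of $(r,j)$ is a router of a sender and differs from $(s,i)$. So the path contains two routers of each kind. ∎

Call a constraint $sr$ *cheap* if $z_s+z_r<\Lambda$.

**Claim 2.** *The fraction of cheap constraints is at most $L^2\eta+2L/\Delta$.*

*Proof.* Say that $t$ *owns* a router $q$ if $y_t(q)\ge\frac12$. Each owned router contributes at least $\beta/2$ to $z_t$. Since $\Lambda\le4$, an end of a cheap constraint owns fewer than $L$ routers.

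Let $sr$ be cheap. By (2) and Claim 1, its path is direct, say through $(s,i)$ and $(r,j)$. Thus $(i,j)\in\pi_{sr}$. By (1), each of these two routers is owned by $s$ or by $r$. There are two cases.

1. *$s$ owns $(r,j)$, or $r$ owns $(s,i)$.* Charge the constraint to an end that owns a router of the other end. That router identifies the constraint, so each terminal is charged at most $L$ times. All degrees are at least $\Delta$. Hence each side is charged at most an $L/\Delta$ fraction of the constraints.

2. *Otherwise, $s$ owns $(s,i)$ and $r$ owns $(r,j)$.* Let every terminal $t$ independently choose a uniform label among those $\ell$ for which it owns $(t,\ell)$, or any label if there are none. Each constraint of this case is satisfied with probability at least $1/L^2$. Hence these constraints form a fraction at most $L^2\eta$. ∎

By regularity, each end of a uniformly random constraint $sr$ is uniform on its side. As $|R|\ge|S|=n$, Claim 2 gives
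$$\sum_tz_t\ \ge\ n\,E[z_s+z_r]\ \ge\ \Big(1-L^2\eta-\frac{2L}\Delta\Big)\Lambda n.\qquad∎$$

The same graphs give an unconditional bound for trees.

**Lemma 5.** *Apply the construction with one label and no constraints. Then $OPT\le(1+\rho\beta)n$ and $OPT_{\rm tree}\ge(1-2/n)\Lambda n$.*

*Proof.* The first bound follows as in Lemma 4. Different direct paths use different edges between routers, and a tree has fewer than $(1+\rho)n$ such edges. So at most a $2/n$ fraction of the $\rho n^2$ pairs in $S\times R$ are routed directly. Now apply Claim 1 and average (2) over $S\times R$. ∎

The quotient $\Lambda/(1+\rho\beta)$ equals $3/2$ in the symmetric case. In the asymmetric case it equals $2$ for $\rho=\beta=1$, and for any fixed $\rho$ it tends to $2$ as $\beta\to0$. Choosing first $\beta$, and then $\eta$ and $\Delta$, we obtain:

**Theorem 2.** *Fix $\varepsilon>0$, and consider unit thresholds, linear node costs and free edges.*

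*(a) For every rational $\rho\ge1$, the asymmetric problem with $|R|=\rho|S|$ is **NP**-hard to approximate within $2-\varepsilon$, and it has instances with $OPT_{\rm tree}>(2-\varepsilon)OPT$.*

*(b) The symmetric problem is **NP**-hard to approximate within $\frac32-\varepsilon$, and it has instances with $OPT_{\rm tree}>(\frac32-\varepsilon)OPT$.*

*For balanced and symmetric instances, node costs in $\{0,1\}$ suffice.*

## 5 The Gap to Dynamic Routing

From now on, costs are linear and lie on the edges only. We write $d$ for the shortest path distance. The upper bound is a standard averaging argument (compare [2,5]).

**Lemma 6.** *$OPT_{\rm tree}\le(2+|R|/|S|)\,OPT_{\rm dyn}$.*

*Proof.* Let $\bar d$ be the average of $d(s,r)$ over $S\times R$. The matrix with all entries $1/|R|$ is valid, so $OPT_{\rm dyn}\ge|S|\bar d$. By the triangle inequality through a random receiver, the average distance between senders is at most $2\bar d$. A shortest path tree towards a random sender therefore has expected cost at most $(2|S|+|R|)\bar d$. ∎

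For the lower bound, fix $\rho\ge1$ and $\delta\in(0,\frac12)$. Let $D$ be a large integer, $n=2^D$ and $T=D^3$. All asymptotic notation refers to $D\to\infty$.

The *butterfly* has a node $(i,w)$ for each level $0\le i\le D$ and each $w\in\{0,1\}^D$. An edge of cost 1 joins $(i-1,w)$ to $(i,w')$ whenever $w$ and $w'$ agree outside coordinate $i$. These $2n$ edges form *layer* $i$. The nodes of level $0$ are *inputs*, and those of level $D$ are *outputs*.

Each input is joined to each output by a unique path of length $D$. If the two ends are independent and uniform, then the edge of this path in any given layer is uniform.

We add $n$ senders and $\lfloor\rho n\rfloor$ receivers. Each terminal gets $T$ *access edges* of cost $\lceil\sqrt D\rceil$, numbered $1,\dots,T$. Their other ends are independent and uniform, among the inputs for a sender and among the outputs for a receiver. (Parallel edges can be merged afterwards without changing any optimum.)

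The $j$-th *candidate* of a pair $(s,r)$ consists of the $j$-th access edges of $s$ and of $r$, and the butterfly path of length $D$ between them. Given a matching of senders to receivers, call a butterfly edge *overloaded* if more than $\theta:=(1+\delta)T/2$ candidates of the matched pairs use it.

**Lemma 7.** *With probability $1-o(1)$, both of the following hold.*

*(i) Every node meets at most $2\rho T$ access edges.*

*(ii) For every $m\ge1$ and every matching of $m$ pairs, at most $\delta mT$ of its candidates contain an overloaded edge.*

*Proof.* We use Chernoff's bound in the following form. If $X$ is binomial and $b\ge(1+\delta)E[X]$, then $\Pr[X\ge b]\le e^{-\kappa b}$, where $\kappa=\ln(1+\delta)-\frac{\delta}{1+\delta}>0$. Each of the $2n$ inputs and outputs meets at most $\rho T$ access edges in expectation, so (i) follows by a union bound.

For (ii), fix a matching of $m\le n$ pairs and a layer. The $mT$ candidates have disjoint access edges, so they use independent uniform edges of this layer. The number of them that hit a fixed set of $k$ edges is binomial, with mean at most $kT/2$.

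Suppose that more than $\delta mT/D=\delta mD^2$ candidates use an overloaded edge of the layer. Then, for some $k\ge1$, some set of $k$ edges is hit at least $\max\{k\theta,\delta mD^2\}$ times. Bounding the maximum from below by the average, we see that this has probability at most
$$\sum_{k\ge1}(2n)^ke^{-\kappa k\theta/2}\,e^{-\kappa\delta mD^2/2}\ \le\ e^{-\kappa\delta mD^2/2}$$
for large $D$. There are $D$ layers and at most $(\rho n^2)^m=e^{O(mD)}$ matchings of size $m$. Summing over these and over $m\ge1$ gives $o(1)$. ∎

Fix a graph with both properties. Dynamic routing can then use the butterfly at almost full efficiency.

**Lemma 8.** *$OPT_{\rm dyn}\le\big(\frac{1+\delta}{1-\delta}+o(1)\big)nD$.*

*Proof.* We claim that for every matching one can select at least $(1-\delta)T$ candidates per pair, so that each butterfly edge lies on at most $\theta$ selected candidates.

We use induction on the size of the matching, the empty case being trivial. By (ii), some pair has at least $(1-\delta)T$ candidates without an overloaded edge. Make a selection for the other pairs by induction, and add these candidates to it. A butterfly edge on an added candidate lies on at most $\theta$ candidates of the whole matching. All other butterfly edges are unaffected. This proves the claim.

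Split the traffic of each pair evenly over its selected candidates. Then capacity $\frac{1+\delta}{2(1-\delta)}$ suffices on each of the $2nD$ butterfly edges, and capacity $\frac1{(1-\delta)T}$ suffices on each access edge. The access edges cost $O(n\sqrt D)$ in total. Every valid matrix is a convex combination of matchings, so these capacities are feasible. ∎

To bound the cost of a fixed routing, we first show that no node is close to many terminals. Let $\lambda(v)$ be the level of $v$, where senders have level $0$ and receivers have level $D$. Only butterfly edges change the level. For $s\in S$ and $r\in R$, define
$$B_s=\{v:\ d(s,v)\le(2-\delta)D-\lambda(v)\},\qquad B_r=\{v:\ d(r,v)\le(1-\delta)D+\lambda(v)\}.$$

**Lemma 9.** *Uniformly over all nodes $v$, only $o(n)$ terminals $t$ satisfy $v\in B_t$.*

*Proof.* Let $v\in B_s$ for a sender $s$, and consider a shortest path from $v$ to $s$. If it visited level $D$, its cost would be at least $2D-\lambda(v)$. So it uses no access edge of a receiver. Its cost is below $2D$, so it has at most $2\sqrt D$ access edges.

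Removing the access edges leaves at most $2\sqrt D$ non-trivial butterfly *pieces*. Each piece ends at level $0$ and starts at level $0$ or at $v$. If $h_1,h_2,\dots$ are the highest levels of the pieces, then
$$2\sum_ih_i-\lambda(v)\le d(s,v),\qquad\text{and hence}\qquad\sum_ih_i\le(1-\delta/2)D.$$
A piece with highest level $h_i$ changes only the first $h_i$ coordinates. Given its start, it has at most $2^{h_i}$ possible ends.

Describe the path by a list of at most $4\sqrt D$ steps. For a piece, record its highest level. For an access edge, record its index among the at most $2\rho T$ access edges at the current node. Each list is consistent with at most $2^{\sum_i h_i}$ senders. The number of senders $s$ with $v\in B_s$ is therefore at most
$$(2\rho T+D+1)^{4\sqrt D}\,2^{(1-\delta/2)D}=2^{-\delta D/2+O(\sqrt D\log D)}\,n=o(n).$$
The count for receivers is the same, with levels and coordinates reversed. ∎

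**Lemma 10.** *$OPT_{\rm mp}\ge(1-\delta-o(1))(2+\rho)\,nD$.*

*Proof.* We test each edge against its own traffic matrix, as is usual for fixed routings [2]. Put $\rho'=|R|/n$, so that $\rho'\ge1$ and $\rho'=\rho-o(1)$. Call an edge *near* a terminal $t$ if it has an end in $B_t$. Define
$$\ell_{sr}(e)=\begin{cases}1&\text{if $e$ is not near $r$},\\ \rho'&\text{if $e$ is near $r$ but not near $s$},\\ 2+\rho'&\text{if $e$ is near both.}\end{cases}$$

By Lemma 9, every edge is near $o(n)$ terminals. Hence, for fixed $e$, every row sum and every column sum of the matrix $(\ell_{sr}(e))_{s,r}$ is at most $Z$, for some $Z=|R|+o(n)$ independent of $e$. Dividing this matrix by $Z$ makes it valid.

**Claim 3.** *Every path $P$ from a sender $s$ to a receiver $r$ satisfies $\sum_{e\in P}c_e\ell_{sr}(e)\ge(1-\delta)(2+\rho')D$.*

*Proof.* Consider the functions
$$\varphi(v)=\min\{d(s,v),\ (2-\delta)D-\lambda(v)\},$$
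$$\psi(v)=\min\{\rho'd(r,v),\ \rho'(1-\delta)D+\lambda(v)\},$$
and the potential $\Phi=\varphi+\lambda-\psi$. Along an edge $e$, each of $\varphi$ and $\lambda$ changes by at most $c_e$, and $\psi$ changes by at most $\rho'c_e$.

Outside $B_r$, the second term attains the minimum in $\psi$, because $\rho'\ge1$. So $\lambda-\psi$ is constant there, and $\Phi$ changes by at most $c_e$ along an edge that is not near $r$. Outside $B_s$, the sum $\varphi+\lambda$ is constant. So $\Phi$ changes by at most $\rho'c_e$ along an edge that is not near $s$. Along any edge, it changes by at most $(2+\rho')c_e$. In every case, the change is at most $c_e\ell_{sr}(e)$.

Since $d(s,r)\ge D$, we have $\Phi(s)=-\rho'(1-\delta)D$ and $\Phi(r)=(2-\delta)D$. Their difference is at least $(1-\delta)(2+\rho')D$. ∎

Consider a multipath solution, and let $p_{sr}(e)$ be the probability that the path of $(s,r)$ uses $e$. Feasibility gives $x_e\ge\frac1Z\sum_{s,r}\ell_{sr}(e)p_{sr}(e)$. By Claim 3,
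$$\sum_ec_ex_e\ \ge\ \frac1Z\sum_{s,r}\sum_ec_e\ell_{sr}(e)p_{sr}(e)\ \ge\ \frac{n|R|}{Z}(1-\delta)(2+\rho')D.$$
As $|R|/Z=1-o(1)$, the lemma follows. ∎

We combine Lemmas 6, 8 and 10, letting first $D\to\infty$ and then $\delta\to0$.

**Theorem 3.** *Fix $\rho\ge1$. Over all instances with linear edge costs, unit thresholds, $|S|\le|R|\le\rho|S|$ and $OPT_{\rm dyn}>0$,*
$$\sup\frac{OPT_{\rm mp}}{OPT_{\rm dyn}}=\sup\frac{OPT}{OPT_{\rm dyn}}=\sup\frac{OPT_{\rm tree}}{OPT_{\rm dyn}}=2+\rho.$$
*For balanced instances, all three suprema equal $3$.*

Theorem 2 needs node costs, and Theorem 3 compares with dynamic routing. Neither rules out a factor below 2 for edge costs against the single-path optimum. They show that a proof of such a factor must use both that capacity is charged on edges and that the optimum fixes its routes in advance.

## References

1. Fingerhut, J.A., Suri, S., Turner, J.S.: Designing least-cost nonblocking broadband networks. J. Algorithms 24 (1997)
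2. Gupta, A., Kleinberg, J., Kumar, A., Rastogi, R., Yener, B.: Provisioning a virtual private network: a network design problem for multicommodity flow. STOC (2001)
3. Rothvoß, T., Sanità, L.: On the complexity of the asymmetric VPN problem. APPROX (2009)
4. Grandoni, F., Rothvoß, T., Sanità, L.: From uncertainty to nonlinearity: solving virtual private network via single-sink buy-at-bulk. Math. Oper. Res. 36 (2011)
5. Italiano, G., Leonardi, S., Oriolo, G.: Design of trees in the hose model: the balanced case. Oper. Res. Lett. 34 (2006)
6. Eisenbrand, F., Grandoni, F., Oriolo, G., Skutella, M.: New approaches for virtual private network design. SIAM J. Comput. 37 (2007)
7. Goyal, N., Olver, N., Shepherd, F.B.: The VPN conjecture is true. J. ACM 60 (2013)
8. Fiorini, S., Oriolo, G., Sanità, L., Theis, D.O.: The VPN problem with concave costs. SIAM J. Discrete Math. 24 (2010)
9. Shepherd, F.B., Winzer, P.J.: Selective randomized load balancing and mesh networks with changing demands. J. Optical Networking 5 (2006)
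10. Klein, P., Ravi, R.: A nearly best-possible approximation algorithm for node-weighted Steiner trees. J. Algorithms 19 (1995)
11. Chekuri, C., Hajiaghayi, M., Kortsarz, G., Salavatipour, M.: Approximation algorithms for node-weighted buy-at-bulk network design. SODA (2007)
12. Goyal, N., Olver, N., Shepherd, F.B.: Dynamic vs. oblivious routing in network design. Algorithmica 61 (2011); arXiv:1309.4140
13. Eisenbrand, F., Grandoni, F., Rothvoß, T., Schäfer, G.: Approximating connected facility location problems via random facility sampling and core detouring. SODA (2008)
14. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45 (1998)
15. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27 (1998)
16. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45 (1998)
17. Kortsarz, G.: On the hardness of approximating spanners. Algorithmica 30 (2001)
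18. Valiant, L.G.: A scheme for fast parallel communication. SIAM J. Comput. 11 (1982)
19. Zuzic, G., Haeupler, B., Roeyskoe, A.: Sparse semi-oblivious routing: few random paths suffice. PODC (2023)
20. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
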